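\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\begin{document}
\title{Joint Slice Selection and Edge Resource Management with Approximation Ratio Below $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offloading in a sliced edge network involves three coupled decisions: whether a task leaves its device, which access point carries it, and which slice of which edge cloud executes it. Jo\v{s}ilo and D\'an formulated the minimization of the total completion time in this setting as the Joint Slice Selection and Edge Resource Management (JSS-ERM) problem, and gave a $2.62$-approximation. General results on convex costs lower the ratio to $2+\varepsilon$. We give a randomized polynomial time algorithm whose expected cost is at most $4/3-10^{-4}$ times the optimum, for any number of devices, access points, edge clouds and slices. We also give a deterministic $(4/3+\varepsilon)$-approximation. We then consider service chains, in which an offloaded task freely chooses one resource in each of $K$ disjoint layers, and obtain the expected ratio $4/3+\varepsilon$ for every $K$. The relaxation that we use has an integrality gap of at least $29/23$.
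\end{abstract}

\section{Introduction}
Network slicing lets an operator offer several kinds of edge computing service over a common radio network. A task that is offloaded in such a system competes first for an access point and then for the computing resources of a slice. A task that stays on its device does neither. The congestion on the two kinds of resources is therefore coupled through the offloading decisions.

Jo\v{s}ilo and D\'an~\cite{JD} captured this coupling in the JSS-ERM problem. They showed that under optimal resource sharing the system cost is a sum of squared loads, and that best response dynamics end in a solution of cost at most $(3+\sqrt5)/2\approx2.62$ times the optimum. The framework of Makarychev and Sviridenko~\cite{MS}, applied with independent rounding, gives the ratio $2+\varepsilon$. We know of no better published guarantee that covers the whole problem. Im and Li~\cite{IL} obtained $4/3$ for the sum of squared loads on unrelated machines, which is the special case with one kind of resource and no local computing.

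In this paper we make three contributions. First, we round the radio and the computing decisions together, and obtain a deterministic $(4/3+\varepsilon)$-approximation for JSS-ERM. Second, as our main result, we reduce the ratio to $4/3-10^{-4}$ in expectation. The margin is small, but it puts the full problem below the bound of~\cite{IL} for the special case. Third, we obtain the expected ratio $4/3+\varepsilon$ for service chains with any number of disjoint layers, where our joint rounding is no longer available. The algorithms are centralized, and they optimize the inter-slice radio allocation, as JSS-ERM requires. We do not treat the variant in~\cite{JD} in which that allocation is fixed in advance.

Sections~\ref{sec:model} and~\ref{sec:problem} describe the model and the problem. Section~\ref{sec:round} develops the rounding tools, Section~\ref{sec:main} proves the main result, and Section~\ref{sec:chain} treats service chains. We review related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}.

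\section{System Model}\label{sec:model}
We use the model of~\cite{JD}. There are $N$ wireless devices (WDs), a set $\mathcal A$ of access points (APs), a set $\mathcal C$ of edge clouds (ECs) and a set $\mathcal S$ of slices. WD $i$ either performs its task locally in time $T_i$, or offloads it using a triple $(a,c,s)\in\mathcal A\times\mathcal C\times\mathcal S$.

\subsection{Communication and Computing Resources}
AP $a$ gives a fraction $b_a^s$ of its radio resources to slice $s$. The slice gives WD $i$ a fraction $w_{i,a}^s$ of this share, and a fraction $w_{i,c}^s$ of its computing capability $F_c^s$ in EC $c$. The fractions into which any one resource or share is divided sum to at most one. An offloaded task completes in time
\[
\frac{D_i}{b_a^sw_{i,a}^sR_{i,a}}+\frac{L_{i,s}}{w_{i,c}^sF_c^s},
\]
where $D_i$ is its data size, $R_{i,a}$ the physical rate, and $L_{i,s}$ its number of instructions in slice $s$. The parameters are positive rationals. Resources that a WD cannot use are left out of its choices.

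\subsection{Cost Model}
The system cost is the sum of the completion times. We call $\R_1=\mathcal A$ and $\R_2=\mathcal C\times\mathcal S$ the two \emph{layers} of resources, and define the weights
\[
p_{ia}=\sqrt{D_i/R_{i,a}},\qquad p_{i(c,s)}=\sqrt{L_{i,s}/F_c^s}.
\]
Let $\X$ be the polytope of vectors $y\ge0$ that satisfy
\begin{equation}\label{eq:X}
\sum_{r\in\R_1}y_{ir}=\sum_{r\in\R_2}y_{ir}=:z_i(y)\le1\quad\text{for all }i.
\end{equation}
Its integral points are the vectors of offloading decisions. For $y\in\X$ we define the loads $\ell_r(y)=\sum_ip_{ir}y_{ir}$, the local cost $T(y)=\sum_iT_i(1-z_i(y))$, and
\begin{equation}\label{eq:C}
C(y)=T(y)+\sum_r\ell_r(y)^2 .
\end{equation}

\section{Problem Formulation}\label{sec:problem}
The JSS-ERM problem asks for decisions and fractions that minimize the system cost, subject to the constraint that every WD $i$ completes its task within time $T_i$. We denote the optimal cost by $\OPT$. The sharing rule in the following lemma is due to~\cite{JD}.

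\begin{lemma}\label{lem:red}
$\OPT$ is the minimum of $C$ over the integral points of $\X$. Any such point $y$ can be turned in polynomial time into a feasible solution of cost at most $C(y)$.
\end{lemma}
\begin{proof}
A WD that holds an overall share $s_i$ of resource $r$ spends time $p_{ir}^2/s_i$ on it. Since $\sum_is_i\le1$, these times sum to at least $\ell_r^2$ by the Cauchy--Schwarz inequality, with equality for $s_i=p_{ir}/\ell_r$. At an AP we realize these shares by letting $b_a^s$ be their sum over slice $s$.

With these shares an offloading WD $i$ has completion time $\sum_rp_{ir}\ell_r$, summed over its resources. If this exceeds $T_i$, we let it compute locally. The squared loads then fall by $\sum_rp_{ir}(2\ell_r-p_{ir})\ge\sum_rp_{ir}\ell_r>T_i$, so $C$ decreases. After at most $N$ such changes all constraints hold.
\end{proof}

Rounding the weights up to nearby rationals only overestimates completion times, and changes $C$ by an arbitrarily small factor. We therefore treat the weights as rational.

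\begin{theorem}\label{thm:main}
There is a randomized polynomial time algorithm that always returns a feasible solution of the JSS-ERM problem, and whose expected cost is at most $(\frac43-10^{-4})\OPT$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:ratio}.
\end{proof}

\section{Fractional Slice Selection and Rounding}\label{sec:round}
\subsection{The Relaxation}
We start from the configuration linear program, in the form used in~\cite{MS}.

\begin{lemma}\label{lem:lp}
For fixed $\varepsilon>0$ one can compute in polynomial time a point $x\in\X$ and, for every resource $r$, a random set $U_r$ of WDs with $\Pr[i\in U_r]=x_{ir}$, such that
\[
T(x)+\sum_rG_r\le(1+\varepsilon)\OPT,
\]
where $G_r=\E[(\sum_{i\in U_r}p_{ir})^2]$.
\end{lemma}
\begin{proof}
This is known~\cite{MS}, and we include a short argument. For each $r$, form an acyclic graph with nodes $(i,\lambda)$, where $0\le i\le N$ and $\lambda$ is zero or a power of $1+\varepsilon'/N$. From $(i-1,\lambda)$, one arc skips WD $i$ and keeps $\lambda$. Another takes WD $i$ and rounds $\lambda+p_{ir}$ up to such a power. Polynomially many nodes are reachable from $(0,0)$. Paths correspond to sets of WDs, and the last label overestimates the load by a factor of at most $e^{\varepsilon'}$.

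We require a unit flow in each graph, with total flow $x_{ir}$ on the arcs that take $i$, and charge $\lambda^2$ per unit of flow ending at $(N,\lambda)$. Minimizing $T(x)$ plus these charges over $x\in\X$ is a linear program of value at most $e^{2\varepsilon'}\OPT$. Path decompositions give the sets $U_r$.
\end{proof}

From now on $x$ is this point, $z_i=z_i(x)$ and $\mu_r=\ell_r(x)$. We discard resources with $\mu_r=0$. For a \emph{threshold} $t\ge0$ we define $\psi_t(p)=p(p-2t)_+$ and
\[
\Phi_r(y,t)=\ell_r(y)^2+t^2+\sum_iy_{ir}\psi_t(p_{ir}).
\]

\begin{lemma}\label{lem:low}
For all $p,t\ge0$,
\begin{align}
\psi_t(p)&\le\tfrac43(p-\tfrac32t)_+^2,\label{eq:psi}\\
\tfrac43G_r&\ge4t\mu_r-3t^2+\tfrac43\sum_ix_{ir}(p_{ir}-\tfrac32t)_+^2.\label{eq:G}
\end{align}
In particular, $\Phi_r(x,\mu_r/2)\le\frac43G_r$.
\end{lemma}
\begin{proof}
For $p\ge2t$ the right side of~\eqref{eq:psi} exceeds the left by $\frac13(p-3t)^2$, and for $p<2t$ the left side is zero. A set $U$ of total weight $B$ satisfies $\sum_{i\in U}(p_{ir}-\frac32t)_+\le(B-\frac32t)_+$, and hence $\sum_{i\in U}(p_{ir}-\frac32t)_+^2\le(B-\frac32t)^2$. Taking expectations gives~\eqref{eq:G}. The last claim follows with $t=\mu_r/2$.
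\end{proof}

\subsection{Rounding the Two Layers Together}
We apply the rounding of Shmoys and Tardos~\cite{ST} at both ends of a flow network.

\begin{lemma}\label{lem:flow}
Given $y\in\X$, one can list in polynomial time the distribution of an integral point $V\in\X$ with $\E V=y$ and the following properties. For every $r$, the number $\sum_iV_{ir}$ is $\sum_iy_{ir}$ rounded up or down, and $\E[\ell_r(V)^2]\le\Phi_r(y,t)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
At each resource, order the WDs so that $p_1\ge\dots\ge p_N$. Put $p_{N+1}=0$ and $n_k=\sum_{i\le k}y_i$. For an AP, create a path from a source through nodes $N,N-1,\dots,1$, and let node $k$ send flow $y_k$ to the input node of the $k$th WD. The arc entering node $k$ then carries $n_k$. Each WD $i$ sends $z_i(y)$ from its input node to its output node. The second layer is the mirror image of the first, and leads to a sink.

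The flows that lie between the floor and the ceiling of this flow on every arc form an integral polytope. We can thus write our flow as a convex combination of polynomially many integral ones~\cite{Sch}. This defines $V$, and each $N_k=\sum_{i\le k}V_i$ equals $\lfloor n_k\rfloor$ or $\lceil n_k\rceil$.

The load differs by a constant from
\[
W=\sum_k(p_k-p_{k+1})(N_k-\lfloor n_k\rfloor).
\]
Since $0\le N_k-\lfloor n_k\rfloor\le\min\{1,N_k\}$, the variable $W$ lies between zero and the largest weight assigned to the resource. Hence $(W-t)^2\le t^2+\sum_iV_i\psi_t(p_i)$. The claim follows from $\Var\,W\le\E(W-t)^2$.
\end{proof}

We write $\textsc{Round}(y)$ for the cheapest point in this list. By Lemmas~\ref{lem:red}--\ref{lem:flow}, $\textsc{Round}(x)$ yields our first result.

\begin{theorem}\label{thm:det}
For every fixed $\varepsilon>0$, the JSS-ERM problem has a deterministic polynomial time $(\frac43+\varepsilon)$-approximation algorithm.
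\end{theorem}

\subsection{A Load Preserving Walk}
To go further we need different resources to be negatively correlated. We use a random walk of the type introduced in~\cite{KMPS}.

For $y\in\X$, form a graph whose vertices are the resources and two copies $(i,1),(i,2)$ of each WD. A fractional $y_{ir}$ with $r\in\R_k$ is an edge between $r$ and $(i,k)$. A fractional $z_i(y)$ is an edge between $(i,1)$ and $(i,2)$. Vertex $(i,k)$ carries the equation $\sum_{r\in\R_k}y_{ir}=z_i(y)$, so only resources can be leaves.

The walk starts at $x$. As long as some component has an edge and is not a cycle, we choose a nonzero direction on its edges that preserves the equations of the WD vertices and the loads of its non-leaf resources. There are two cases.
\begin{itemize}
\item If the component has at most one leaf, then summing degrees shows that it has more edges than non-leaf vertices. We take any nonzero solution of the resulting homogeneous system.
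\item Otherwise we push flow along a path between two leaves, regarding all edges as directed from $\R_1$ towards $\R_2$. The flow is conserved at WD vertices, and is multiplied by a positive ratio of weights at inner resources. If both leaves are in the same layer, then one end edge is traversed forwards and the other backwards, so they change with opposite signs.
\end{itemize}
We move forwards or backwards in this direction until a further coordinate reaches $0$ or $1$, with probabilities that make the expected change zero. The walk ends in polynomial time at a point $\bar y$ whose edges form disjoint cycles.

We round $\bar y$ in two ways. The point $V$ is drawn according to Lemma~\ref{lem:flow}. The point $Z$ is drawn independently for each WD: WD $i$ offloads with probability $z_i(\bar y)$, and then picks resource $r$ in each layer with probability $\bar y_{ir}/z_i(\bar y)$.

Let $\tau_r$ be the first time at which $r$ has degree at most one, or the end of the walk if there is no such time. Let $\hat x_{ir}$ be the value of $y_{ir}$ at time $\tau_r$, and define
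\[
\xi_{ir}=Z_{ir}-\hat x_{ir},\qquad m_{ir}=\min\{\hat x_{ir},1-\hat x_{ir}\}.
\]

\begin{lemma}\label{lem:walk}
We have $\E V=\E Z=\E\hat x=x$. Moreover, the following hold for every $r$.
\begin{enumerate}
\item[(a)] $\sum_ip_{ir}\hat x_{ir}=\mu_r$, and at most two of the $\hat x_{ir}$ are fractional. Given the history up to $\tau_r$, the $Z_{ir}$ are independent with means $\hat x_{ir}$.
\item[(b)] $\E[\xi_{ir}\xi_{jr'}]\le0$ for all WDs $i,j$ and all $r'\ne r$ in the layer of $r$.
\item[(c)] $\Var\,\ell_r(V)\le\sum_ip_{ir}^2\E\xi_{ir}^2$, and for every $t\ge0$,
\[
\Var\,\ell_r(V)\le t^2+\sum_ip_{ir}(p_{ir}-2t)\,\E m_{ir}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The walk, followed by either rounding, is a martingale in which integral coordinates never change. The load of $r$ is constant until $\tau_r$. Two fractional coordinates can remain at $\tau_r$ only if the walk has ended. This proves the first statement and (a).

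For (b), regard the move from $\bar y$ to $Z$ as a last step. Then $\xi_{ir}$ is the sum of the increments of $y_{ir}$ after $\tau_r$, and increments in different steps are uncorrelated. In a step of the walk, both $\xi_{ir}$ and $\xi_{jr'}$ receive a nonzero increment only if $r$ and $r'$ are the ends of the chosen path, and then the signs are opposite. In the last step the conditional covariance is zero if $i\ne j$, and is $-\bar y_{ir}\bar y_{ir'}$ if $i=j$.

For (c), condition on the history up to $\tau_r$ and omit the index $r$. The conditional mean of $\ell(V)$ is $\mu$. If two coordinates, say $1$ and $2$, are fractional, then $V_1+V_2$ is $\hat x_1+\hat x_2$ rounded up or down. Therefore
\begin{align*}
\Cov(V_1,V_2)&=-\min\{\hat x_1\hat x_2,(1-\hat x_1)(1-\hat x_2)\}\\
&\le-m_1m_2 .
\end{align*}
In all cases the conditional variance is thus at most $\sum_ip_i^2m_i-(\sum_ip_im_i)^2$. This is at most $\sum_ip_i^2\hat x_i(1-\hat x_i)$, and also at most $t^2+\sum_ip_i(p_i-2t)m_i$.
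\end{proof}

\subsection{Limits of the Relaxation}
\begin{proposition}
The integrality gap of the configuration linear program for JSS-ERM is at least $29/23>1.26$.
\end{proposition}
\begin{proof}
Let the local times be very large and let the computing weights tend to zero. There are three groups, each with two APs and three small WDs. A small WD can use only the APs of its group, with weight $1$ on the first and $\sqrt5$ on the second. One large WD can use only the first AP of each group, with weight $6$.

In the relaxation, a first AP serves the large WD with probability $1/3$, and its three small WDs otherwise. A second AP serves one of its small WDs, chosen uniformly. The cost is $3(12+6+5)=69$. In an integral solution, a group with $k$ small WDs on its first AP costs $k^2+5(3-k)^2\ge9$ without the large WD, and $(6+k)^2+5(3-k)^2\ge69$ with it. The total is at least $87$.
\end{proof}

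\section{Approximation Scheme for the JSS-ERM Problem}\label{sec:main}
Lemma~\ref{lem:low} is tight when $U_r$ is a single task of weight $\frac32\mu_r$ with probability $\frac13$, and a set of total weight $\frac34\mu_r$ otherwise. The relaxation then keeps the small tasks apart from the large one, whereas the rounding may mix them. We recover part of this loss by moving small tasks away from the resources to which $Z$ assigns a large task.

Let $q_{ir}=p_{ir}/\mu_r$. We call WD $i$ \emph{small} at $r$ if $q_{ir}\le\frac78$, \emph{large} if $q_{ir}>1$, and \emph{medium} otherwise. Put $g_{ir}=\min\{q_{ir},\frac32\}$ for large WDs and $g_{ir}=0$ for the others. The \emph{signal} of $r$ and its new threshold are
\begin{equation}\label{eq:signal}
\pi_r=\sum_ig_{ir}\xi_{ir},\qquad t_r=\mu_r\Big(\frac12+\frac{\pi_r}{16}\Big).
\end{equation}
Figure~\ref{fig:alg} shows the resulting \emph{round, adjust and round} (RAR) algorithm. Step 4 is a convex quadratic program, which can be solved in polynomial time~\cite{KTK}.

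\begin{figure}[t]
\hrule\smallskip
\begin{enumerate}
\item Compute $x$ as in Lemma~\ref{lem:lp}.
\item Run the walk to obtain $\bar y$ and $\hat x$, and draw $Z$.
\item Compute the thresholds $t_r$ from~\eqref{eq:signal}.
\item Find $y^*\in\X$ minimizing $T(y)+\sum_r\Phi_r(y,t_r)$.
\item Apply Lemma~\ref{lem:red} to the cheaper of $\textsc{Round}(\bar y)$ and $\textsc{Round}(y^*)$.
\end{enumerate}
\smallskip\hrule
\caption{The RAR algorithm.}\label{fig:alg}
\end{figure}

\subsection{Signals and Slack}
In this section, when we consider a single resource $r$, we omit its index and scale its weights so that $\mu=1$. Thus $p_i=q_i$ and $\sum_iq_ix_i=1$. Let
\[
e_i=\E\xi_i^2\le\E m_i\le x_i,\qquad \omega=\E\pi^2=\sum_ig_i^2e_i .
\]
By Lemma~\ref{lem:walk}(a), a large WD has $\hat x_i<1$, so at most two large WDs have $\hat x_i>0$. Also $v:=\sum_ig_i\hat x_i\le1$. Given the history up to $\tau_r$, the signal has mean zero, lies in $[-v,3-v]$, and has variance at most $\frac32v-\frac12v^2$. Hence
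\begin{equation}\label{eq:range}
-1\le\pi\le3,\qquad\omega\le1 .
\end{equation}

Write $\psi=\psi_{1/2}$ and $\sigma(q)=\frac43(q-\frac34)_+^2-\psi(q)$, so that
\[
\sigma(q)=\begin{cases}\frac43(q-\frac34)_+^2,&q\le1,\\[2pt] \frac13(q-\frac32)^2,&q\ge1.\end{cases}
\]
We measure the slack of the resource by
\[
\Lambda=\tfrac43G-\Phi(x,\tfrac12),\qquad\Xi=\tfrac43G-\E[\ell(V)^2].
\]

\begin{lemma}\label{lem:slack}
We have $\Xi\ge\Lambda\ge\sum_ix_i\sigma(q_i)$ and $\sum_ie_i(q_i-g_i)^2\le12\,\Xi$.
\end{lemma}
\begin{proof}
The bound on $\Lambda$ is~\eqref{eq:G} with $t=\frac12$. Lemma~\ref{lem:walk}(c) with $t=\frac12$ gives
\[
\Xi\ge\Lambda+\sum_{i:\,q_i\le1}e_iq_i(1-q_i).
\]
For $q\le1$ we have $\sigma(q)+q(1-q)\ge q^2/12$. Indeed, the left side is at least $q^2/3$ if $q\le\frac34$, and equals $\frac13(q-\frac32)^2\ge\frac1{12}$ otherwise. For a large WD, $(q_i-g_i)^2\le3\sigma(q_i)$. Multiplying by $e_i\le x_i$ and summing proves the last claim.
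\end{proof}

\subsection{The Value of the Quadratic Program}
We measure the load of the small WDs that can be moved by
\[
H^0=\sum_{i\text{ small}}q_i\min\{x_i,2(1-x_i)\},
\]
and we define $H=\min\{H^0,\frac12\}$ and
\[
f=\omega\big(1.95H-2(\tfrac12-H)^2\big).
\]

\begin{lemma}\label{lem:wit}
There is a random point $Y\in\X$, determined by the walk and $Z$, such that $\E T(Y)\le1.3\,T(x)$ and every resource satisfies
\[
\E\,\Phi(Y,t)\le\tfrac43G+0.68\,\Xi-f/1024 .
\]
\end{lemma}
\begin{proof}
Let $\gamma=\frac1{32}$ and $\theta=\frac52\gamma=\frac5{64}$, so that $t=\frac12+2\gamma\pi$.

\emph{Construction.} If $i$ is small at $r$ and $H_r^0>0$, let
\[
h_{ir}=(H_r/H^0_r)\min\{x_{ir},2(1-x_{ir})\},
\]
and otherwise let $h_{ir}=0$. Then $\sum_iq_{ir}h_{ir}=H_r$. Let $\phi_{ir}=h_{ir}/(1-x_{ir})$, with $\phi_{ir}=0$ if $x_{ir}=1$. Note that $\phi_{ir}\le\min\{2,3x_{ir}\}$. Define
\[
u_{ir}=\gamma\phi_{ir}\pi_r-0.51\gamma^2\phi_{ir}^2\omega_r,\qquad
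\nu_{ir}=\sum_{r'\ne r}u_{ir'},
\]
where the sum is over the layer of $r$. Finally, let
\begin{align*}
Y_{ir}={}&\theta Z_{ir}+x_{ir}\big(1-\theta-0.3(1-z_i)+\nu_{ir}\big)\\
&-(z_i-x_{ir})u_{ir}.
\end{align*}
Thus $Y$ moves towards $Z$, passes small tasks on in response to the signals, and shifts some mass to local computing.

\emph{Feasibility.} Within a layer, $\sum_r\phi_{ir}\le3$ and $\sum_r\phi_{ir}^2\le6$. By~\eqref{eq:range}, $d_{ir}:=-\E\nu_{ir}$ lies in $[0,0.003]$, and
\[
u_{ir}\le\tfrac9{32}x_{ir}\le0.3x_{ir},\qquad-0.1\le\nu_{ir}\le\tfrac9{32}.
\]
Hence $Y_{ir}\ge x_{ir}(1-\theta-0.7)\ge0$. In each layer, $\sum_rx_{ir}\nu_{ir}=\sum_r(z_i-x_{ir})u_{ir}$. Both sums in~\eqref{eq:X} therefore equal
\[
\theta z_i(Z)+z_i\big(1-\theta-0.3(1-z_i)\big)\le1 .
\]
So $Y\in\X$, and $\E[1-z_i(Y)]=(1-z_i)(1+0.3z_i)$. This proves the bound on the local cost.

Now fix a resource. Since $u_i\le0.3x_i$,
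\[
Y_i\le\bar Y_i:=\theta Z_i+x_i(1-\theta+\nu_i)-(1-x_i)u_i .
\]
The function $\Phi$ is nondecreasing in each coordinate, so it suffices to bound the three terms of $\Phi(\bar Y,t)$. The middle term has expectation
\begin{equation}\label{eq:t}
\E t^2=\tfrac14+4\gamma^2\omega .
\end{equation}

\emph{The squared load.} We have $\ell(\bar Y)=1+d^*+M+\sum_iq_ix_i\nu_i$, where
\begin{align*}
M&=\sum_i(\theta q_i-\gamma Hg_i)\xi_i,\\
d^*&=0.51\gamma^2\omega\sum_iq_ih_i\phi_i\le1.02\gamma^2\omega H .
\end{align*}
The signals in a layer have nonpositive covariances by Lemma~\ref{lem:walk}(b). Hence $\E\nu_i^2\le d_i/0.51+d_i^2\le2d_i$, and so
\[
\E(1+d^*+\nu_i)^2\le(1+d^*)^2\le1+2.05\gamma^2\omega H .
\]
Jensen's inequality with weights $q_ix_i$, together with $\E M=0$, gives
\begin{align}
\E[\ell(\bar Y)^2]\le{}&1+2.05\gamma^2\omega H+\E M^2\nonumber\\
&+2\sum_iq_ix_i\E[M\nu_i].\label{eq:load}
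\end{align}

\emph{The terms $\bar Y_i\psi_t(q_i)$.} They vanish for small WDs, because $2t\ge\frac78$. All other WDs have $u_i=0$ and $\E\bar Y_i\le x_i$. For a medium WD,
\begin{equation}\label{eq:med}
\psi_t(q_i)\le q_i-\tfrac78\le2(q_i-\tfrac34)^2=\tfrac32\sigma(q_i).
\end{equation}
For a large WD, put $s=8(q_i-1)>0$. Then
\[
\psi_t(q_i)=\psi(q_i)-4\gamma q_i\pi+\tfrac18q_i(\pi-s)_+ .
\]
To bound the last term, condition on the history up to $\tau_r$. As $\pi$ has mean zero and lies in $[-v,3-v]$, convexity gives
\[
\E(\pi-s)_+\le\tfrac v3(3-v-s)_+\le\tfrac1{12}(3-s)_+^2 .
\]
If we also condition on $Z_i=1$, then $\pi\le\frac32+g_j\xi_j$, where $j$ is the other large WD with $\hat x_j>0$. If there is none, read $g_j=0$. This upper bound has mean $\frac32$ and lies in $[\frac32-v',3-v']$, where $v'=g_j\hat x_j$. Its expected excess over $s$ is $\frac32-s$ if $s\le\frac32-v'$, and is at most $\frac23v'(3-v'-s)_+$ otherwise. Both values are at most $\frac16(3-s)_+^2$. Since $2\theta+(1-\theta+\frac9{32})=\frac{87}{64}$, we obtain, unconditionally,
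\begin{align*}
\tfrac18q_i\E[\bar Y_i(\pi-s)_+]&\le\tfrac{87}{64}x_i\cdot\tfrac23q_i(\tfrac{11}8-q_i)_+^2\\
&\le\tfrac{87}{64}\cdot\tfrac98x_i\sigma(q_i)\le1.53x_i\sigma(q_i).
\end{align*}
Here we used that $q(\frac{11}8-q)^2/(\frac32-q)^2$ equals $\frac9{16}$ at $q=1$, and has logarithmic derivative at most $1-\frac43<0$ on $[1,\frac{11}8)$. As $\E[Z_i\pi]=g_ie_i$, a large WD satisfies
\begin{align}
\E[\bar Y_i\psi_t(q_i)]\le{}&x_i\psi(q_i)+1.53x_i\sigma(q_i)\nonumber\\
&-4\gamma\theta q_ig_ie_i-4\gamma q_ix_i\E[\pi\nu_i].\label{eq:large}
\end{align}

\emph{Summation.} We add up the contributions bounded in \eqref{eq:t}--\eqref{eq:large}. The term containing $\nu_i$ is $2q_ix_i\E[(M-2\gamma\pi)\nu_i]$ if $i$ is large, and $2q_ix_i\E[M\nu_i]$ otherwise. We have
\[
M-2\gamma\pi=\sum_j\big(\theta(q_j-g_j)+\gamma(\tfrac12-H)g_j\big)\xi_j .
\]
So both $M-2\gamma\pi$ and $M$ are nonnegative combinations of the centered variables $\xi_j$. Up to a constant, $\nu_i$ is a nonnegative combination of the corresponding variables of other resources in the layer. By Lemma~\ref{lem:walk}(b), all terms containing a $\nu_i$ are nonpositive.

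The $\xi_j$ of one resource are uncorrelated, and therefore
\begin{align*}
&\E M^2+4\gamma^2\omega-4\gamma\theta\sum_iq_ig_ie_i\\
&\quad=\E(M-2\gamma\pi)^2-4\gamma^2\omega H\\
&\quad\le24\theta^2\,\Xi+2\gamma^2(\tfrac12-H)^2\omega-4\gamma^2\omega H,
\end{align*}
where the last step uses Lemma~\ref{lem:slack}. Since $24\theta^2<0.15$,
\[
\E\,\Phi(\bar Y,t)\le\Phi(x,\tfrac12)+1.53\Lambda+0.15\,\Xi-\gamma^2f .
\]
The lemma follows from $\Phi(x,\frac12)=\frac43G-\Lambda$ and $\Lambda\le\Xi$.
\end{proof}

\subsection{The Approximation Ratio}\label{sec:ratio}
It remains to show that a resource with little slack has both a strong signal and enough movable load.

\begin{lemma}\label{lem:stab}
Every resource satisfies $G\le1.2+12\,\Xi$ and $324\,\Xi+f\ge0.3$.
\end{lemma}
\begin{proof}
Let $B=\sum_{i\in U}q_i$, so that $\E B=1$ and $\E B^2=G$. Define
\[
\lambda=\tfrac43(B-\tfrac34)^2-\sum_{i\in U}\psi(q_i),
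\]
which has expectation $\Lambda$. Since $\psi$ is superadditive, $\lambda\ge\frac43(B-\frac34)^2$ if $B\le1$, and $\lambda\ge\frac13(B-\frac32)^2$ otherwise. Thus $|B-\frac98|$ differs from $\frac38$ by at most $\sqrt{3\lambda}$. As $\E(B-\frac98)^2=G-\frac{63}{64}$, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\Big|\sqrt{G-\tfrac{63}{64}}-\tfrac38\Big|\le\sqrt{3\Lambda}\le\sqrt{3\,\Xi}.
\end{equation}
Using $(a+b)^2\le\frac43a^2+4b^2$, we get $G\le\frac{63}{64}+\frac3{16}+12\,\Xi$. This proves the first claim.

By~\eqref{eq:range} we have $f\ge-\frac12$, so the second claim holds if $\Xi\ge\frac1{400}$. Assume from now on that $\delta:=\sqrt\Xi\le\frac1{20}$.

\emph{The signal.} By Lemma~\ref{lem:walk}(c) and~\eqref{eq:mink},
\begin{align*}
\sum_iq_i^2e_i&\ge\tfrac43G-\Xi-1\ge\tfrac12-\sqrt3\,\delta+3\delta^2\\
&\ge\big(\sqrt{1/2}-\sqrt{3/2}\,\delta\big)^2 .
\end{align*}
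Lemma~\ref{lem:slack} and the triangle inequality now give $\sqrt\omega\ge\sqrt{1/2}-(\sqrt{3/2}+\sqrt{12})\delta>0$. Hence $\omega\ge\frac12-7\delta$.

\emph{The movable load.} Write $B=B_0+B_1$, where $B_0$ is the weight of the small WDs in $U$. Let $\chi$ be the indicator of $B_1>0$, and let $\bar\chi=\E\chi$. If $\chi=0$, then $\lambda=\frac43(B_0-\frac34)^2$. If $\chi=1$, then $B_1>\frac78$, and superadditivity gives
\[
\lambda\ge\sigma(B_1)+\tfrac13B_0+\tfrac43B_0^2 .
\]
In this case also $|B_1-\frac32|\le\sqrt{3\sigma(B_1)}+18\sigma(B_1)$. This is clear for $B_1\ge1$, and follows from $\sigma(B_1)\ge\frac1{48}$ for $\frac78<B_1<1$. Setting $A=B_0-\frac34(1-\chi)$, we have in both cases
\[
A^2\le\tfrac34\lambda,\qquad|B-\tfrac34(1+\chi)|\le\sqrt{3\lambda}+18\lambda .
\]
Taking expectations in the second inequality yields
\[
\tfrac34|\bar\chi-\tfrac13|\le\sqrt3\,\delta+18\delta^2\le2.64\,\delta .
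\]
Let $\beta=\max\{\bar\chi,(1-\bar\chi)/2\}\ge\frac13$. For every WD $i$,
\begin{align*}
-\Cov(\mathbf 1_{i\in U},\chi)&\le\min\{x_i\bar\chi,(1-x_i)(1-\bar\chi)\}\\
&\le\beta\min\{x_i,2(1-x_i)\}.
\end{align*}
We sum over the small WDs with weights $q_i$, and bound $\Cov(A,\chi)$ by the Cauchy--Schwarz inequality. This gives
\[
\beta H^0\ge-\Cov(B_0,\chi)\ge\tfrac34\bar\chi(1-\bar\chi)-\tfrac{\sqrt3}4\delta .
\]
Consequently,
\begin{align*}
H^0&\ge\tfrac34\min\{1-\bar\chi,2\bar\chi\}-1.3\,\delta\\
&\ge\tfrac12-\tfrac32|\bar\chi-\tfrac13|-1.3\,\delta\ge\tfrac12-7\delta,
\end{align*}
and the same lower bound holds for $H$.

It follows that $1.95H-2(\frac12-H)^2\ge0.975-19\delta>0$. Therefore
\begin{align*}
324\,\Xi+f&\ge324\delta^2+(\tfrac12-7\delta)(0.975-19\delta)\\
&=457\delta^2-16.325\,\delta+0.4875 .
\end{align*}
This quadratic is at least $0.4875-16.325^2/1828>0.34$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
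By Lemmas~\ref{lem:wit} and~\ref{lem:stab}, every resource satisfies
\begin{align*}
\tfrac12\E[\ell(V)^2+\Phi(Y,t)]&\le\tfrac43G-0.16\,\Xi-\tfrac f{2048}\\
&\le\tfrac43G-\tfrac{0.3+3\Xi}{2048}\\
&\le\big(\tfrac43-\tfrac1{8192}\big)G .
\end{align*}
The resulting inequality is invariant under scaling, so it holds for the original weights.

The expected cost of $\textsc{Round}(\bar y)$ is at most $\E C(V)$. By Lemma~\ref{lem:flow} and the optimality of $y^*$, the cost of $\textsc{Round}(y^*)$ is at most $T(Y)+\sum_r\Phi_r(Y,t_r)$. The cheaper solution costs no more than the average of the two, so its expected cost is at most
\[
1.15\,T(x)+\big(\tfrac43-\tfrac1{8192}\big)\sum_rG_r .
\]
Lemmas~\ref{lem:red} and~\ref{lem:lp}, with a sufficiently small constant $\varepsilon$, complete the proof.
\end{proof}

\section{Approximation Scheme for Service Chains}\label{sec:chain}
An offloaded task may also need a backhaul link or several network functions. In the \emph{service chain problem} there are $K$ disjoint layers $\R_1,\dots,\R_K$, and an offloading WD uses one resource in each. Its choice in one layer does not restrict its choices in the others. The cost is~\eqref{eq:C}, and~\eqref{eq:X} has one sum for each layer.

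Lemmas~\ref{lem:red}--\ref{lem:low} hold with the same proofs. The flow network of Lemma~\ref{lem:flow}, however, has room for only two layers. We therefore decouple the layers by making the offloading decisions first, independently and with a bias towards local computing.

\begin{theorem}\label{thm:chain}
For every fixed $\varepsilon>0$, the service chain problem has a randomized polynomial time algorithm with expected cost at most $(\frac43+\varepsilon)\OPT$. Here $K$ is part of the input.
\end{theorem}
\begin{proof}
Let $O_i$ be independent Bernoulli variables with means $\zeta_i=\frac13(4z_i-1)_+$. WD $i$ offloads if $O_i=1$. Since $1-\zeta_i\le\frac43(1-z_i)$, the expected local cost is at most $\frac43T(x)$.

Let $\alpha_{ir}=x_{ir}/z_i$, with $\alpha_{ir}=0$ if $z_i=0$, and put $y_{ir}=O_i\alpha_{ir}$. We round each layer of $y$ separately to the point $V$ of Lemma~\ref{lem:walk}. Formally, we pair the layer with a dummy layer of one resource and start the walk at $y$. Fix a resource and omit its index. By Lemma~\ref{lem:walk}(c), for any threshold $t\ge0$ determined by $O$,
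\begin{align}
\E[\ell(V)^2\mid O]\le{}&\ell(y)^2+t^2\nonumber\\
&+\sum_i\min\{y_i,1-y_i\}\psi_t(p_i).\label{eq:cond}
\end{align}
We show that $\E[\ell(V)^2]\le\frac43G$.

Let $l_i=p_i\alpha_i\zeta_i$ be the expected load of WD $i$, and let $\Delta_i=p_ix_i-l_i\ge0$. If $\zeta_i>0$, then $z_i-\zeta_i=(1-\zeta_i)/4$. Hence in all cases
\[
\Var(p_iy_i)=4l_i\Delta_i .
\]
Let $l=\sum_il_i$. If $l_i\le l/2$ for all $i$, then $\E[\ell(y)^2]\le l^2+2l(\mu-l)\le\mu^2$. With $t=\mu/2$, the claim follows from~\eqref{eq:cond} and Lemma~\ref{lem:low}.

Otherwise some WD $j$ has $l_j>l/2$. Scale the weights so that $p_j=1$, and write
\begin{gather*}
\alpha=\alpha_j,\quad\zeta=\zeta_j,\quad X=l_j=\alpha\zeta,\\
m=l-X<X,\quad u=\min\{\alpha,1-\alpha\}.
\end{gather*}
Then $x_j=X+\alpha(1-\zeta)/4=(3X+\alpha)/4$. We use the threshold $t=m$ if $O_j=0$ and $t=t_1$ if $O_j=1$, and we apply~\eqref{eq:G} with a parameter $\rho\ge m$. The values of $t_1$ and $\rho$ are chosen below.

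The WDs other than $j$ have $l_i\le m\le\rho$, so
\[
\E[\ell(y)^2]\le X\alpha+2Xm+m^2+4\rho\sum_{i\ne j}\Delta_i .
\]
Their variables $O_i$ are independent of $t$, and by~\eqref{eq:psi},
\[
\psi_t(p_i)\le\tfrac43(p_i-\tfrac32\rho)_+^2+2(\rho-t)_+p_i .
\]
We insert these bounds into~\eqref{eq:cond} and compare with~\eqref{eq:G}, using $\mu=x_j+m+\sum_{i\ne j}\Delta_i$. It suffices to prove
\begin{align}
&X(\alpha+2m)+m^2+\E[t^2+2m(\rho-t)_+]\nonumber\\
&\qquad+\zeta u(1-2t_1)_+\nonumber\\
&\quad\le4\rho(x_j+m)-3\rho^2+\tfrac43x_j(1-\tfrac32\rho)_+^2 .\label{eq:star}
\end{align}

\emph{Case 1: $m\le u$.} Take $\rho=m$ and $t_1=u$. Since $u(1-u)=\alpha(1-\alpha)$, inequality~\eqref{eq:star} becomes
\[
X(1+2m)+(1-\zeta)m^2\le\big(X+\tfrac{\alpha(1-\zeta)}4\big)\big(\tfrac43+3m^2\big).
\]
It holds because $m\le\alpha$ and $\frac43+3m^2\ge\max\{1+2m,4m\}$.

\emph{Case 2: $m>u$.} As $m<\alpha$, we have $u=1-\alpha$. Let $s=(1-2m)_+$, and take $\rho=(\alpha+2m)/3$ and $t_1=m+us/2$. From $\alpha-m\ge s$ we get $m\le t_1\le\rho$. Thus
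\[
t^2+2m(\rho-t)_+=2m\rho-m^2+(t-m)^2 .
\]
Moreover, $(1-2t_1)_+=s\alpha$ and
\[
4\rho(x_j+m)-3\rho^2=X(\alpha+2m)+2m\rho .
\]
So~\eqref{eq:star} reduces to
\[
\zeta us(\alpha+us/4)\le\tfrac43x_j(1-\tfrac32\rho)_+^2 .
\]
This is trivial if $s=0$. Otherwise the right side equals $\frac13x_j(u+s)^2\ge\frac43\zeta\alpha us$, and the inequality follows from $us\le\alpha$.

Summing over all resources and applying Lemma~\ref{lem:lp} proves the theorem.
\end{proof}

\section{Related Work}\label{sec:related}
The work nearest to ours is~\cite{JD}, from which we take the model and the reduction to squared loads. Its constant is the price of anarchy of weighted congestion games with affine costs~\cite{AAE}. In~\cite{Liu} the authors studied a related problem of offloading and AP selection in heterogeneous edge systems. In~\cite{MS} the authors rounded the configuration linear program for general convex costs, and lost a factor of two for quadratic ones. Our improvement relies on the fact that the choices of an offloading WD form a product of layers.

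A second group of results concerns unrelated machines. For the sum of squared loads, the ratio $2$ of~\cite{AE} was improved to $4/3$ in~\cite{IL}, using the rounding of~\cite{ST} and building on the analysis in~\cite{KST}. The ratio $4/3$ was recovered with a compact convex program in~\cite{FHL}. Theorem~\ref{thm:det} extends this approach to two coupled layers. The single layer problem is already APX-hard~\cite{AERW}. Our walk follows the load preserving rounding of~\cite{KMPS}, and its sign argument is that of dependent rounding~\cite{GKPS}.

The plan of placing large items with negative correlation and then redistributing small ones was used for budgeted allocation in~\cite{KMNPS}, and with partial rounding for Nash social welfare in~\cite{Vis}. Those analyses reduce to instances in which items are, for the most part, consistently large or small. Lemma~\ref{lem:wit} allows a task to be large on one resource and small on another, and it bounds each resource separately while keeping the two layers consistent.

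\section{Conclusion}\label{sec:concl}
We have shown that the JSS-ERM problem can be approximated in polynomial time within $4/3-10^{-4}$ in expectation, and within $4/3+\varepsilon$ deterministically. For service chains with any number of disjoint layers we obtained the expected ratio $4/3+\varepsilon$. These are worst case guarantees, and we have not evaluated the algorithms numerically. We did not optimize the margin below $4/3$. The integrality gap of the relaxation for JSS-ERM lies between $29/23$ and $4/3-10^{-4}$. We leave open its exact value, and whether longer chains also admit a ratio below $4/3$.

\end{document}
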